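\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\begin{document}
\title{Convex domination by independent variables\\ using $\ell_1$-bounded size bias couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{2020 {\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05, 60B20.}
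\footnotetext{{\em Keywords}: Size biasing, convex order, concentration of measure, Stein's method.}}

\begin{abstract}
Let $\W$ be a nonnegative random vector in $\R^k$ with finite positive means $\mu_i$. Suppose that, for each $i$, it can be coupled to its size biased version $\W^i$ in direction $i$ so that
\[
\|\W^i-\W\|_1\le K_i .
\]
Let $\Y$ have independent coordinates, with $Y_i/K_i$ Poisson of mean $\mu_i/K_i$. We prove that
\[
Ef(\W-\bmu)\le Ef(L(\Y-\bmu))\quad\mbox{for every convex $f:\R^k\to\R$},
\]
where $L$ is an absolute constant, and that $Ef(\W)\le Ef(2\Y)$ when $f$ is also increasing. Since $\Y$ itself satisfies the hypothesis, this identifies, up to the factor $L$, the best bound that such couplings can give for any convex function. We also show that the conclusion does not follow from a comparison of moment generating functions.

Under the same hypothesis we deduce an inequality of Talagrand type for every norm, and the matrix Bernstein inequality. We give versions for indicator vectors and for unbounded couplings that satisfy conditional tail bounds. The examples are sparse doubly indexed permutation statistics and uniform regular hypergraphs.
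\end{abstract}

\section{Introduction}
Size biasing is one of the main ways in which Stein's method handles dependence. If $\W$ is a nonnegative random vector with finite positive means $\mu_i$, its size biased version $\W^i$ in direction $i$ is defined in law by
\begin{equation}\label{sb}
E(W_ig(\W))=\mu_iEg(\W^i)\quad\mbox{for all measurable $g\ge0$}.
\end{equation}
For a vector of indicators, this means conditioning on $W_i=1$. Goldstein and Rinott \cite{GR} showed that couplings in which $\W^i$ stays near $\W$ can be used for multivariate normal approximation.

For $k=1$, Ghosh and Goldstein \cite{GG} found that a bounded coupling by itself implies concentration. Arratia and Baxendale \cite{AB} sharpened their bounds. Cook, Goldstein and Johnson \cite{CGJ} obtained inequalities of Bennett type, also for couplings that are bounded only with some probability. Daly \cite{Daly} compared an integer valued variable satisfying $W^1\le W+1$ with a Poisson variable in convex order. For $k>1$, Ghosh \cite{Ghosh} assumed $\|\W^i-\W\|_2\le K$ for all $i$, and bounded the probability of an orthant with a constant that grows with the dimension.

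All these results concern one linear function of $\W$ at a time. The norm of a random matrix, or the maximum of a family of statistics, has to be treated by a further argument adapted to the model, such as the Kahn--Szemer\'edi argument in \cite{CGJ}. One would prefer a result like Hoeffding's comparison of sampling with and without replacement \cite{Hoeff}, which transfers the bounds for all convex functions from the independent case at once. For subgaussian vectors, such a result follows from bounds on linear functions alone. This is Talagrand's comparison theorem, in the form given by van Handel \cite{vH}. The corresponding implication for Poisson vectors is false, as Remark \ref{counter} shows. See \cite{KC} for obstructions under Bernstein type conditions.

In this paper we prove that couplings bounded in $\ell_1$ do give a comparison with independent variables, with absolute constants. We assume no symmetry, no monotonicity of the couplings and no negative dependence. The main new step is an interpolation that uses (\ref{sb}) to replace $\W$ by a Poisson vector inside a maximum of affine functions, starting with the largest coefficients. It settles the case of increasing convex functions. To pass to all convex functions we use a decomposition of the kind found by Bednorz and Lata{\l}a \cite{BL} and Bednorz and Martynek \cite{BM}. We need it for processes that are not symmetric, and we prove it by adapting the information theoretic approach of Liu \cite{Liu}, Zadik \cite{Zadik} and Liu and Zadik \cite{LZ}.

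Section 2 states the results and carries out the interpolation. Section 3 completes the proof. In Section 4 we derive tail bounds for norms and for matrices. Sections 5 and 6 treat permutation statistics and regular hypergraphs.

\section{The main result}
We write $\succeq$ for the coordinatewise order on $\R^k$, and call a function increasing if it preserves this order. The standard basis is $e_1,\ldots,e_k$, and $x^+$, $x^-$, $|x|$ are taken coordinatewise. Convex functions are finite on $\R^k$, but their expectations may equal $+\infty$. Throughout, $\W\succeq\mathbf 0$ has means $0<\mu_i<\infty$, the constants $K_i$ are positive, and
\[
\Delta_i=\|\W^i-\W\|_1,\qquad \phi(x)=e^x-1-x,\qquad L=50000 .
\]
The couplings $(\W,\W^i)$ for different $i$ need not be related. We have not tried to optimize $L$.

\begin{theorem}\label{main}
Suppose there are couplings such that
\begin{equation}\label{bdd}
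\Delta_i\le K_i\quad\mbox{almost surely, for $i=1,\ldots,k$}.
\end{equation}
Let $Y_i=K_iN_i$, where $N_1,\ldots,N_k$ are independent Poisson variables with means $\lambda_i=\mu_i/K_i$. Then
\begin{align}
Ee^{\ip{\bt}{\W}}&\le Ee^{\ip{\bt}{\Y}}&&\mbox{for all $\bt\in\R^k$},\label{mgf}\\
Ef(\W)&\le Ef(2\Y)&&\mbox{for all increasing convex $f$},\label{icx}\\
Ef(\W-\bmu)&\le Ef(L(\Y-E\Y))&&\mbox{for all convex $f$}.\label{cx}
\end{align}
\end{theorem}

The same proof gives two variants.

\begin{theorem}\label{variants}
Let $Y_i=K_iN_i$, where the $N_i$ are independent with means $\lambda_i$. Inequalities (\ref{icx}) and (\ref{cx}) hold in each of the following cases.
\begin{enumerate}
\item[(i)] For some $p\in(0,1]$ and all $i$, almost surely
\[
P(\Delta_i\le K_i\mid\W^i)\ge p\quad\mbox{and}\quad E(e^{\Delta_i/K_i}\mid\W)\le1+2/p,
\]
and $N_i$ is Poisson with $\lambda_i=\mu_i/(pK_i)$.
\item[(ii)] $\W$ takes values in $[0,1]^k$, condition (\ref{bdd}) holds with $K_i\ge2$, and $N_i$ is Bernoulli with $2\mu_i/K_i\le\lambda_i\le1/2$.
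\end{enumerate}
In particular, suppose $\W$ is a vector of indicators with all $\mu_i\le1/2$, and (\ref{bdd}) holds with $K_i=K\ge2$. If $\W^*$ has independent coordinates with the same marginal laws as $\W$, then
\begin{equation}\label{indic}
Ef(\W-\bmu)\le Ef(LK(\W^*-\bmu))\quad\mbox{for all convex $f$}.
\end{equation}
\end{theorem}

\begin{remark}
The vector $\Y$ of Theorem \ref{main} has mean $\bmu$ and satisfies (\ref{bdd}), with $\Y^i=\Y+K_ie_i$. So (\ref{mgf}) is sharp. Also, for each convex $f$, the supremum of $Ef(\W-\bmu)$ over all $\W$ with given $\mu_i$ and $K_i$ lies between $Ef(\Y-\bmu)$ and $Ef(L(\Y-\bmu))$.

The factors $2$ and $L$ cannot be replaced by $1$. If $\W$ is uniform on $\{e_1,\ldots,e_k\}$ and $K_i=2$, then $\max_iW_i=1$, while $E\max_iY_i\to2(1-e^{-1/2})<1$ as $k\to\infty$. We do not know whether (\ref{icx}), with some absolute constant, remains true when only $\|(\W^i-\W)^+\|_1\le K_i$ is assumed.
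\end{remark}

\begin{remark}
The hypothesis $\|\W^i-\W\|_2\le K$ of \cite{Ghosh} gives (\ref{bdd}) with $K_i=K^2$ for integer valued vectors, and with $K_i=K\sqrt k$ in general. The order $\sqrt k$ is needed. Take $\W=k^{-1/2}(Z,\ldots,Z)$ with $Z$ Poisson of mean one, so that $K=1$. Then $\sum_iW_i$ has variance $k$, while $\sum_iY_i$ has variance $K_1\sqrt k$ if all the $K_i$ are equal.
\end{remark}

\begin{remark}\label{counter}
Inequality (\ref{mgf}) alone implies neither (\ref{icx}) nor (\ref{cx}), whatever absolute constants replace $2$ and $L$. Give the edges of the complete graph on $r\ge2$ vertices independent uniform labels from $\{1,\ldots,r^2\}$. Let $\eta_j$ be the list of labels at vertex $j$, and put $W_{j,a}=\mathbf 1(\eta_j=a)$. Define $\Y$ as in Theorem \ref{main} with all $K_i=2$. Each label occurs in two lists, so Finner's form of H\"older's inequality \cite{Finner} gives
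\[
Ee^{\ip{\bt}{\W}}\le\prod_j\big(Ee^{2\theta_{j,\eta_j}}\big)^{1/2}\le\exp\Big(\frac12\sum_j\big(Ee^{2\theta_{j,\eta_j}}-1\big)\Big)=Ee^{\ip{\bt}{\Y}}.
\]
Let $f(x)$ be the maximum of $\sum_jx_{j,\eta_j}$ over all labellings. This function is increasing, convex and positively homogeneous, and $f(\W)=r$. The vector $\N$ counts a Poisson$(r/2)$ number of independent uniform points $(j,a)$. Two such points fit a common labelling with probability at most $r^{-2}$, and $f(\N)$ is at most one plus the number of pairs that do. Hence $Ef(\Y)\le2(1+1/8)$. Centering lowers both expectations by the same constant, which is at most one. Now let $r\to\infty$.
\end{remark}

We begin with the moment generating function. In \cite{Ghosh} its logarithmic gradient is integrated along a straight line. The use of a different path removes the dependence on the dimension.

\begin{lemma}\label{path}
Fix $\bt\in\R^k$. Suppose that $E(e^{s\Delta_i}\mid\W)\le b_i(s)$ almost surely for $0\le s\le|\theta_i|$, where the $b_i$ are nonrandom and continuous. Then
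\[
\log Ee^{\ip{\bt}{\W-\bmu}}\le\sum_{i:\theta_i>0}\mu_i\int_0^{\theta_i}(b_i(s)-1)\,ds+\sum_{i:\theta_i<0}\mu_i\int_0^{|\theta_i|}\Big(1-\frac1{b_i(s)}\Big)ds .
\]
\end{lemma}
\begin{proof}
Put $\theta_i(s)=\sgn(\theta_i)(|\theta_i|\wedge s)$ and $m(s)=Ee^{\ip{\bt(s)}{\W}}$. We have $|\ip{\bt(s)}{\W^i-\W}|\le s\Delta_i$. Hence (\ref{sb}) and the conditional Jensen inequality give
\begin{equation}\label{twoside}
\mu_im(s)/b_i(s)\le E\big(W_ie^{\ip{\bt(s)}{\W}}\big)\le\mu_ib_i(s)m(s)\quad\mbox{for $s<|\theta_i|$}.
\end{equation}

To check integrability, first let $\bt\succeq\mathbf 0$. The upper bound in (\ref{twoside}) remains valid if the exponentials on both sides are replaced by their minimum with a constant $R\ge1$. The truncated function $m_R$ is Lipschitz and satisfies $m_R'\le Cm_R$ almost everywhere, with $C$ independent of $R$. By Gronwall's inequality and monotone convergence, $m$ is bounded. For general $\bt$, boundedness follows by comparison with $|\bt|$.

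By (\ref{twoside}) and Fubini's theorem, $m$ is absolutely continuous, and
\[
m'(s)=\sum_{i:|\theta_i|>s}\sgn(\theta_i)E\big(W_ie^{\ip{\bt(s)}{\W}}\big).
\]
Divide by $m(s)$, apply (\ref{twoside}), integrate over $[0,\|\bt\|_\infty]$ and subtract $\ip{\bt}{\bmu}$.
\end{proof}

\begin{proof}[Proof of (\ref{mgf})]
With $b_i(s)=e^{K_is}$, the bound in Lemma \ref{path} equals $\sum_i\lambda_i\phi(K_i\theta_i)$, which is $\log Ee^{\ip{\bt}{\Y-\bmu}}$.
\end{proof}

Since $e<3$, condition (\ref{bdd}) implies the hypothesis of Theorem \ref{variants}(i) with $p=1$. It therefore remains to prove Theorem \ref{variants}. A convex function is an increasing limit of functions
\begin{equation}\label{poly}
f(x)=\max_{t\in T}\{\ip tx+c(t)\},\qquad T\subset\R^k\mbox{ finite},
\end{equation}
and we may take $T\subset[0,\infty)^k$ if the function is increasing. By monotone convergence it suffices to consider such $f$. Ties between maximizers are always broken by a fixed ordering of $T$.

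\begin{proof}[Proof of (\ref{icx})]
Let $f$ be as in (\ref{poly}) with $T\subset[0,\infty)^k$, and take $\Y$ independent of the couplings. For $s\ge0$ define
\[
\Psi_s(x,y)=\max_{t\in T}\Big\{\sum_j(t_j\wedge s)x_j+\sum_j(2t_j-s)^+y_j+c(t)\Big\},
\]
and let $t^s(x,y)$ be the maximizer. Then $\Psi_0(x,y)=f(2y)$, and $\Psi_{s_0}(x,y)=f(x)$ for $s_0=2\max_T\|t\|_\infty$.

For fixed $(x,y)$, each expression in braces is piecewise linear in $s$. So, for all but finitely many $s$, the derivative of the maximum equals the derivative of the maximizing expression. Put
\[
A_{i,s}=\{(x,y):t^s_i(x,y)>s\},\qquad B_{i,s}=\{(x,y):t^s_i(x,y)>s/2\}.
\]
We obtain
\begin{equation}\label{interp}
Ef(\W)-Ef(2\Y)=\int_0^{s_0}\sum_i\Big(E\big(W_i\mathbf 1_{A_{i,s}}(\W,\Y)\big)-E\big(Y_i\mathbf 1_{B_{i,s}}(\W,\Y)\big)\Big)ds .
\end{equation}
We show that each term of the sum is nonpositive. Fix $i$ and $s$, and write $A$ and $B$ for the two sets. The key fact is that
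\begin{equation}\label{key}
(x,y)\in A\ \mbox{ and }\ \|x'-x\|_1\le K_i\quad\Longrightarrow\quad(x',y+K_ie_i)\in B .
\end{equation}
To see this, let $t$ and $t'$ be the maximizers at $(x,y)$ and $(x',y+K_ie_i)$. Adding the two inequalities that express their optimality gives
\[
\sum_j(t_j'\wedge s-t_j\wedge s)(x_j'-x_j)+K_i\big((2t_i'-s)^+-(2t_i-s)^+\big)\ge0 .
\]
Both $t_j\wedge s$ and $t_j'\wedge s$ lie in $[0,s]$, so the sum over $j$ is at most $sK_i$. Therefore $(2t_i'-s)^+\ge2t_i-2s>0$, which proves (\ref{key}).

In case (i), we use (\ref{sb}), the first hypothesis and (\ref{key}) in turn:
\begin{align*}
E(W_i\mathbf 1_A(\W,\Y))&=\mu_iP((\W^i,\Y)\in A)\le\frac{\mu_i}pP((\W^i,\Y)\in A,\ \Delta_i\le K_i)\\
&\le K_i\lambda_iP((\W,\Y+K_ie_i)\in B)=E(Y_i\mathbf 1_B(\W,\Y)).
\end{align*}
The last equality is the identity $E(N_ig(N_i))=\lambda_iEg(N_i+1)$ for the Poisson law.

In case (ii), let $\Y^{(0)}$ and $\Y^{(1)}$ be $\Y$ with its $i$th coordinate set to $0$ and to $K_i$. Put $\beta=P((\W,\Y^{(1)})\in B)$. From $W_i\le1$, $A\subset B$ and (\ref{key}),
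\begin{align*}
E(W_i\mathbf 1_A(\W,\Y))&=\lambda_iE(W_i\mathbf 1_A(\W,\Y^{(1)}))+(1-\lambda_i)\mu_iP((\W^i,\Y^{(0)})\in A)\\
&\le(\lambda_i+\mu_i)\beta\le K_i\lambda_i\beta=E(Y_i\mathbf 1_B(\W,\Y)).
\end{align*}
Here we used that $\lambda_i$ and $\mu_i$ are both at most $K_i\lambda_i/2$. In both cases (\ref{interp}) is nonpositive.
\end{proof}

\section{From increasing convex functions to all convex functions}
Inequality (\ref{cx}) will follow from the next proposition, in which couplings of the form (\ref{sb}) no longer appear.

\begin{proposition}\label{upgrade}
Let $\N$ have independent coordinates with means $\lambda_i$, either all Poisson, or all Bernoulli with $\lambda_i\le1/2$. Let $\X\succeq\mathbf 0$ satisfy $E\X\preceq\bl$ and
\begin{equation}\label{bern}
\log Ee^{\ip{\bt}{\X-E\X}}\le\sum_i\lambda_i\theta_i^2\quad\mbox{for $\|\bt\|_\infty\le1$}.
\end{equation}
If $Ef(\X)\le Ef(2\N)$ for all increasing convex $f$, then $Ef(\X-E\X)\le Ef(L(\N-\bl))$ for all convex $f$.
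\end{proposition}

\begin{proof}[Proof of (\ref{cx})]
Put $X_i=W_i/K_i$, so that $EX_i\le\lambda_i$. In case (i), convexity in $s$ allows the choice $b_i(s)=1+2K_is/p$ for $0\le s\le1/K_i$. Since $1-1/b_i\le b_i-1$, Lemma \ref{path} applied to the vector $(\theta_i/K_i)$ gives (\ref{bern}). In case (ii) the same argument applies with $p=1$, because $\mu_i/K_i\le\lambda_i$. The last hypothesis of Proposition \ref{upgrade} is (\ref{icx}) with the coordinates rescaled, and its conclusion is (\ref{cx}) with the coordinates rescaled.
\end{proof}

We turn to the proof of the proposition. Let $f$ be as in (\ref{poly}), and let $\rho$ be the law of the maximizer at $x=\X-E\X$. Below, $\tau$ always denotes a random element of $T$ with law $\rho$. For an integrable random vector $\V$ and a map $u:T\to\R^k$, define Fernique's functional (see \cite{vH}) by
\begin{equation}\label{dual}
F(\V,u)=\sup E\ip{u(\tau)}{\V-E\V}=\inf_{g:T\to\R}\Big\{E\max_{t\in T}\big(\ip{u(t)}{\V-E\V}+g(t)\big)-Eg(\tau)\Big\}.
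\end{equation}
The supremum is over all couplings of $\V$ and $\tau$, and the second equality is Kantorovich duality \cite[Theorem 5.10]{Villani}. The functional is subadditive in $u$. Write $\iota(t)=t$ and $F_0=F(\N,\iota)$. We have
\[
Ef(\X-E\X)\le F(\X,\iota)+Ec(\tau),\qquad Ef(L(\N-\bl))\ge LF_0+Ec(\tau).
\]
So it is enough to prove
\begin{equation}\label{goal}
F(\X,\iota)\le LF_0 .
\end{equation}

Three lemmas will split $\iota$ into a part controlled by (\ref{bern}) and a part that is small in a weighted $\ell_1$ norm. The ideas behind them are borrowed. Integrating the error of an estimator over all noise levels is due to Zadik \cite{Zadik}. Cauchy noise was used for Bernoulli processes by Liu and Zadik \cite{LZ}. The splitting by truncated increments follows the pattern of \cite{BL,BM}. We write $I(\cdot\,;\cdot)$ for mutual information and $\KL$ for relative entropy.

Let $M=(M_1,\ldots,M_k)$ have independent coordinates of the same type as $\N$, Poisson or Bernoulli, with means $2\lambda_i$. Let $\xi_{i,l}$ be independent standard Cauchy variables, and take $\tau$, $M$ and $(\xi_{i,l})$ independent. For $\alpha=(i,l)$ with $1\le l\le M_i$, write $t_\alpha=t_i$. For $r>0$ set
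\[
y_\alpha=\tau_\alpha+r\xi_\alpha,\qquad \mathcal D_r=(M,(y_\alpha)),\qquad J(r)=I(\tau;\mathcal D_r).
\]
Increasing $r$ has the same effect in law as adding independent Cauchy noise. Hence $J$ is nonincreasing, and so is the information given any fixed value of $M$.

\begin{lemma}\label{info}
We have $\int_0^\infty J(r)\,dr\le16\pi F_0$.
\end{lemma}
\begin{proof}
Let $\mathcal G_\alpha$ be generated by $M$ and all the observations except $y_\alpha$. Given $\mathcal G_\alpha$, let $\tau_\alpha'$ be an independent copy of $\tau_\alpha$. With $h(x)=x^2/(1+x^2)$, put
\[
\delta(r)=E\sum_\alpha h\big((\tau_\alpha-\tau_\alpha')/r\big).
\]
We show that $\int_0^\infty\delta\le8\pi F_0$ and that $\int_0^\infty J\le2\int_0^\infty\delta$.

For the first inequality, fix $g:T\to\R$ and define
\[
Q_r(t)=g(t)-g(\tau)-\ip{\bl}{t-\tau}+\sum_\alpha(t_\alpha\wedge y_\alpha-\tau_\alpha\wedge y_\alpha).
\]
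Once the data are given, the terms containing $\tau$ do not involve $t$. So the maximizer of $Q_r$ is a function of $\mathcal D_r$. The summand with index $\alpha$ equals $(t_\alpha-\tau_\alpha)\wedge r\xi_\alpha-0\wedge r\xi_\alpha$. It is piecewise linear in $r$, with derivative $\xi_\alpha^+$ if $y_\alpha<t_\alpha$ and $\xi_\alpha^-$ if $y_\alpha>t_\alpha$. For large $r$ it equals $(t_\alpha-\tau_\alpha)\mathbf 1(\xi_\alpha>0)$.

The counts $|\{l\le M_i:\xi_{i,l}>0\}|$ have the joint law of $\N$ and are independent of $\tau$. Also $\max_tQ_0(t)\ge Q_0(\tau)=0$. Integrating the nonnegative derivative of $\max_tQ_r(t)$, and conditioning on $\mathcal D_r$, we find
\begin{equation}\label{area}
E\max_t\big(\ip t{\N-\bl}+g(t)\big)-Eg(\tau)\ge\int_0^\infty E\sum_\alpha\min\big\{E(\xi_\alpha^+\mid\mathcal D_r),E(\xi_\alpha^-\mid\mathcal D_r)\big\}\,dr .
\end{equation}
Now condition on $\mathcal G_\alpha$, and write $E_\alpha$ for the conditional expectation. The variable $\xi_\alpha$ is still standard Cauchy and independent of $\tau$. Put $a=\tau_\alpha/r$, $a'=\tau_\alpha'/r$ and $\kappa(x)=x^+/(1+x^2)$. By Bayes' formula, the conditional expectation of the minimum in (\ref{area}) is
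\[
\frac1\pi\int_\R\min\{E_\alpha\kappa(z-a),E_\alpha\kappa(a'-z)\}\,dz\ge\frac1\pi E_\alpha\int_\R\min\{\kappa(z-a),\kappa(a'-z)\}\,dz .
\]
For $a<z<a'$, the last integrand is at least $\min(z-a,a'-z)/(1+(a'-a)^2)$, whose integral over $(a,a')$ is $h(a'-a)/4$. By the symmetry between $a$ and $a'$, the right side is at least $E_\alpha h(a-a')/(8\pi)$. Taking the infimum over $g$ in (\ref{area}) gives $\int_0^\infty\delta\le8\pi F_0$.

For the second inequality, fix $M$ and give each observation its own scale $r_\alpha$. The information is then
\[
J_M=-E\log\sum_t\rho(t)\prod_\alpha\frac{1+\xi_\alpha^2}{1+(\xi_\alpha+(\tau_\alpha-t_\alpha)/r_\alpha)^2}.
\]
The function $\log(1+x^2)$ has a bounded continuous derivative. Hence $J_M$ is continuously differentiable in the scales, and tends to zero when they all tend to infinity.

By the chain rule, $J_M$ depends on $r_\alpha$ only through $I(\tau;y_\alpha\mid\mathcal G_\alpha)$. Let $P_x$ be the Cauchy law with center $x$ and scale $r_\alpha$, and let $\bar P=E_\alpha P_{\tau_\alpha}$. The Poisson integral formula gives $E\log(1+(\xi_\alpha+x)^2)=\log(4+x^2)$, and so $\KL(P_{x'}\|P_x)=\log(1+(x'-x)^2/(4r_\alpha^2))$. Therefore, for every real $x$, the information between $\tau$ and $y_\alpha$ under the conditional law equals
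\[
E_\alpha\log\Big(1+\frac{(\tau_\alpha-x)^2}{4r_\alpha^2}\Big)-\KL(\bar P\|P_x).
\]
Increasing $r_\alpha$ convolves $\bar P$ and $P_x$ with the same law, which cannot increase $\KL(\bar P\|P_x)$. Average over $x=\tau_\alpha'$ and over $\mathcal G_\alpha$, noting that the law of $(\tau_\alpha,\tau_\alpha')$ does not depend on $r_\alpha$. We get
\[
-r_\alpha\frac{\partial J_M}{\partial r_\alpha}\le2E\frac{(\tau_\alpha-\tau_\alpha')^2}{4r_\alpha^2+(\tau_\alpha-\tau_\alpha')^2}\le2Eh\big((\tau_\alpha-\tau_\alpha')/r_\alpha\big).
\]
Set all the scales equal to $r$ and sum over $\alpha$. By Tonelli's theorem, $\int_0^\infty J_M(r)\,dr=\int_0^\infty-rJ_M'(r)\,dr$. Averaging over $M$ gives $\int_0^\infty J\le2\int_0^\infty\delta$.
\end{proof}

For $x\in\R^k$ put $\psi_r(x)=\sum_i\lambda_i\min(1,x_i^2/r^2)$. The next lemma uses a lower bound on information due to Haussler and Opper \cite{HO}, whose short proof is included.

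\begin{lemma}\label{approx}
For each $r>0$ there is a random element $\sigma$ of $T$, defined jointly with $\tau$, such that
\[
I(\tau;\sigma)+E\psi_r(\tau-\sigma)\le16J(r).
\]
\end{lemma}
\begin{proof}
Let $p_t$ be the density of $\mathcal D_r$ when $\tau=t$. Two Cauchy laws of scale $r$ with centers $t_i$ and $t_i'$ are at total variation distance
\[
\frac2\pi\arctan\frac{|t_i-t_i'|}{2r}\ge\frac14\min(1,|t_i-t_i'|/r).
\]
If $\beta_i$ is their Hellinger affinity, the square of this distance is at most $1-\beta_i^2\le2(1-\beta_i)$. In both the Poisson and the Bernoulli case, it follows that
\[
\int\sqrt{p_tp_{t'}}=\prod_iE\beta_i^{M_i}\le\exp\Big(-2\sum_i\lambda_i(1-\beta_i)\Big)\le e^{-\psi_r(t-t')/16}.
\]
Put $Z(t)=\sum_{t'}\rho(t')e^{-\psi_r(t-t')/16}$. The posterior law of $\tau$ has nonnegative relative entropy with respect to the law proportional to $\rho(t)\sqrt{p_t(\mathcal D_r)}$. Using this, and then Jensen's inequality given $\tau$, we obtain
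\[
J(r)\ge-E\log\sum_{t'}\rho(t')\sqrt{p_{t'}(\mathcal D_r)/p_\tau(\mathcal D_r)}\ge-E\log Z(\tau).
\]
Define $\sigma$ by $P(\sigma=t'\mid\tau)=\rho(t')e^{-\psi_r(\tau-t')/16}/Z(\tau)$. Then
\[
I(\tau;\sigma)\le E\,\KL\big(P(\sigma\in\cdot\mid\tau)\,\|\,\rho\big)=-\tfrac1{16}E\psi_r(\tau-\sigma)-E\log Z(\tau),
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{split}
Let $S>512\pi F_0$. There are maps $v,w:T\to\R^k$ with $\iota=v+w$ such that
\[
E\ip{\bl}{|w(\tau)|}\le8S\qquad\mbox{and}\qquad F(\V,\pm v)\le\tfrac92S
\]
for every random vector $\V$ that satisfies (\ref{bern}) in place of $\X$.
\end{lemma}
\begin{proof}
Take an integer $n\ge1$ with $2^n\ge\max_T\|t\|_\infty$. For $-n\le j<n$, let $\sigma^j$ be given by Lemma \ref{approx} with $r=2^j$, and make these elements conditionally independent given $\tau$. Put $\sigma^n=\mathbf 0$ and
\[
a_j=I(\tau;\sigma^j)+E\psi_{2^j}(\tau-\sigma^j).
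\]
Since $J$ is nonincreasing, $\sum_j2^jJ(2^j)\le2\int_0^\infty J$. Also $2^na_n=O(2^{-n})$. By Lemmas \ref{info} and \ref{approx}, we may take $n$ so large that
\begin{equation}\label{budget}
\sum_{j=-n}^n2^ja_j+2^{-n}\|\bl\|_1\le S .
\end{equation}
For $-n\le j<n$, let $d^j$ be $\sigma^j-\sigma^{j+1}$ with each coordinate moved to the nearest point of $[-3\cdot2^j,3\cdot2^j]$. Define $v(t)=E(\sum_jd^j\mid\tau=t)$, with $v(t)=\mathbf 0$ if $\rho(t)=0$, and let $w=\iota-v$.

Fix $i$, and call $j$ bad if $|\tau_i-\sigma_i^j|>2^j$. The index $n$ is not bad. If neither $j$ nor $j+1$ is bad, then $d^j_i=\sigma_i^j-\sigma_i^{j+1}$. So if no index is bad, $|\tau_i-\sum_jd_i^j|\le2^{-n}$. Otherwise let $m$ be the largest bad index. Then
\[
\Big|\tau_i-\sum_jd^j_i\Big|\le|\tau_i-\sigma_i^{m+1}|+3\sum_{j\le m}2^j\le8\cdot2^m\le8\sum_j2^j\min\big(1,4^{-j}(\tau_i-\sigma_i^j)^2\big).
\]
Multiply by $\lambda_i$, sum over $i$ and take expectations. Jensen's inequality and (\ref{budget}) give the bound on $w$.

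Next take any coupling of $\V$ and $\tau$, and generate the $\sigma^j$ from $\tau$, conditionally independently of $\V$. Put $\bt=\pm d^j/(3\cdot2^j)$, so that $\|\bt\|_\infty\le1$. By (\ref{bern}), the exponential of $\ip{\bt}{\V-E\V}-\sum_i\lambda_i\theta_i^2$ has mean at most one under the product of the laws of $\bt$ and $\V$. The variational formula for relative entropy, followed by data processing and conditional independence, gives
\[
E\ip{\bt}{\V-E\V}-E\sum_i\lambda_i\theta_i^2\le I(\bt;\V)\le I(\tau;\sigma^j)+I(\tau;\sigma^{j+1}).
\]
Moreover $|\theta_i|\le\max\{2^{-j}|\tau_i-\sigma_i^j|,\,2^{-j-1}|\tau_i-\sigma_i^{j+1}|\}$, and therefore
\[
\sum_i\lambda_i\theta_i^2\le\psi_{2^j}(\tau-\sigma^j)+\psi_{2^{j+1}}(\tau-\sigma^{j+1}).
\]
We conclude that $|E\ip{d^j}{\V-E\V}|\le3\cdot2^j(a_j+a_{j+1})$. Summing over $j$ and using (\ref{budget}) gives $|E\ip{v(\tau)}{\V-E\V}|\le9S/2$.
\end{proof}

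\begin{proof}[Proof of Proposition \ref{upgrade}]
Take $S$, $v$ and $w$ as in Lemma \ref{split}. Since $\phi(x)\le x^2$ on $[-1,1]$, the vector $\N$ also satisfies (\ref{bern}). We first show that
\begin{equation}\label{contract}
F(\N,w^+)\le F(\N,w).
\end{equation}
Fix $g$, and let $\hat t$ maximize $\ip{w^+(t)}{\N-\bl}+g(t)$. If $w_i(\hat t)<0$, lowering $N_i$ leaves the value at $\hat t$ unchanged and increases no other value, so $\hat t$ is still the chosen maximizer. Thus $w_i^-(\hat t)$ is nonincreasing in $N_i$ when the other coordinates are fixed. By independence, $E(w_i^-(\hat t)(N_i-\lambda_i))\le0$. It follows that
\[
E\big(\ip{w^+(\hat t)}{\N-\bl}+g(\hat t)\big)\le E\big(\ip{w(\hat t)}{\N-\bl}+g(\hat t)\big),
\]
and (\ref{contract}) follows from (\ref{dual}). By subadditivity we get $F(\N,w^+)\le F_0+F(\N,-v)\le F_0+9S/2$.

For every $g$, the function $x\mapsto\max_t(\ip{w^+(t)}x+g(t))$ is increasing and convex. So the last hypothesis of the proposition gives
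\[
F(\X,w^+)\le\inf_g\Big\{E\max_t\big(2\ip{w^+(t)}{\N}+g(t)\big)-Eg(\tau)\Big\}=2F(\N,w^+)+2E\ip{\bl}{w^+(\tau)}.
\]
Since $\X\succeq\mathbf 0$ and $E\X\preceq\bl$, we also have $F(\X,-w^-)\le E\ip{\bl}{w^-(\tau)}$. Altogether,
\[
F(\X,\iota)\le F(\X,v)+F(\X,w^+)+F(\X,-w^-)\le\tfrac92S+(2F_0+9S)+16S .
\]
Letting $S$ decrease to $512\pi F_0$ gives $F(\X,\iota)\le(2+15104\pi)F_0\le LF_0$. This is (\ref{goal}).
\end{proof}

\section{Concentration inequalities for norms and matrices}
In this section $\W$ satisfies (\ref{bdd}), and $\Y$ is as in Theorem \ref{main}. Optimizing (\ref{mgf}) separately in each coordinate gives, for $\mathbf x\succeq\mathbf 0$,
\[
P(\W-\bmu\succeq\mathbf x)\le\exp\Big(-\sum_i\frac{x_i^2}{2K_i(\mu_i+x_i/3)}\Big).
\]
So the one dimensional bounds multiply, as they would for independent coordinates. For example, the coupling in \cite[Section 6]{Ghosh} alters at most $2m-1$ windows of length $m$ in a random permutation. The joint counts of all $m!$ consecutive patterns therefore satisfy this inequality with $K_i=4m-2$.

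The next two results use (\ref{cx}). Both rely on the usual Chernoff computation: if $Ee^{sZ}\le q\exp(v\phi(sb)/b^2)$ for all $s\ge0$, then
\begin{equation}\label{chernoff}
P\big(Z>\sqrt{2vx}+bx/3\big)\le qe^{-x}\quad\mbox{for $x>0$}.
\end{equation}

\begin{corollary}\label{norms}
Let $\|z\|=\sup_{t\in T}|\ip tz|$ for a nonempty bounded set $T\subset\R^k$, and put
\[
R=E\|\Y-\bmu\|,\qquad v=\sup_{t\in T}\sum_iK_i\mu_it_i^2,\qquad b=\sup_{t\in T}\max_iK_i|t_i|.
\]
Under (\ref{bdd}), for all $x>0$,
\[
P\big(\|\W-\bmu\|>2L(R+\sqrt{vx}+bx)\big)\le e^{-x}.
\]
\end{corollary}
\begin{proof}
We may assume that $b>0$ and that $T$ is countable. Bousquet's inequality \cite{Bousquet} concerns $Z=\sup_g\sum_lg(\eta_l)$, where the $\eta_l$ are i.i.d., the functions $g$ are centered and bounded by $b$, and each sum has variance at most $v$. It states that
\[
\log Ee^{s(Z-EZ)}\le(v+2bEZ)\phi(sb)/b^2\quad\mbox{for $s\ge0$}.
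\]
Apply it to $n$ independent vectors $\eta_l$, each equal to $K_ie_i$ with probability $\lambda_i/n$ and to zero otherwise, and to the functions $\pm\ip t{\eta_l-E\eta_l}$. These functions are bounded by $b+O(1/n)$. As $n\to\infty$, the sum $\sum_l\eta_l$ converges in law to $\Y$, with bounded second moments. By Fatou's lemma the inequality holds for $Z=\|\Y-\bmu\|$.

The function $e^{s\|z\|/L}$ is convex. Hence (\ref{cx}) allows us to apply (\ref{chernoff}) to $\|\W-\bmu\|/L-R$, with $v+2bR$ in place of $v$. Finally use $\sqrt{4bRx}\le R+bx$.
\end{proof}

The deviation here is measured from a multiple of the Poisson mean $R$, not from $E\|\W-\bmu\|$. For the Euclidean norm, $R^2\le\sum_iK_i\mu_i$, $v=\max_iK_i\mu_i$ and $b=\max_iK_i$.

\begin{corollary}\label{matrix}
Let $A_1,\ldots,A_k$ be Hermitian $q\times q$ matrices. Put $v=\|\sum_iK_i\mu_iA_i^2\|$ and $b=\max_iK_i\|A_i\|$, using the spectral norm. Under (\ref{bdd}), for all $x>0$,
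\[
P\Big(\lambda_{\max}\Big(\sum_i(W_i-\mu_i)A_i\Big)>L\big(\sqrt{2vx}+bx/3\big)\Big)\le qe^{-x}.
\]
For $q=1$ the factor $L$ may be omitted.
\end{corollary}
\begin{proof}
Tropp \cite[Lemma 3.4]{Tropp} proved that $E\operatorname{tr}\exp\sum_iZ_i\le\operatorname{tr}\exp\sum_i\log Ee^{Z_i}$ for independent Hermitian matrices $Z_i$. Take $Z_i=s(Y_i-\mu_i)A_i$ with $s\ge0$. Then $\log Ee^{Z_i}=\lambda_i\phi(sK_iA_i)$. Since $\phi(x)/x^2$ is increasing, this is at most $K_i\mu_iA_i^2\phi(sb)/b^2$ in the semidefinite order. The function $z\mapsto\operatorname{tr}\exp(s\sum_iz_iA_i/L)$ is convex, so (\ref{cx}) and (\ref{chernoff}) give the result. For $q=1$, use (\ref{mgf}) in place of (\ref{cx}).
\end{proof}

Kaufman, Kyung and Sold\`a \cite{KKS} proved matrix Chernoff bounds for dependent indicators by bounding expected influences under every conditioning of the coordinates. Corollary \ref{matrix} asks for an almost sure bound on the coupling, but only one coordinate is ever conditioned on.

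\section{Sparse doubly indexed permutation statistics}
Let $\mathcal E$ be a nonempty set of ordered pairs of distinct elements of $\{1,\ldots,n\}$, with each element occurring in at most $d$ pairs. For a uniform random permutation $\pi$, consider
\[
V=\sum_{(s,t)\in\mathcal E}a_{s,t,\pi(s),\pi(t)}.
\]
Tail bounds for real coefficients, without the sparsity assumption, are given in \cite{Ghosh} and by Zou, Xu, Ding and Han \cite{ZXDH}. Theorem \ref{main} allows coefficients in any normed space. We state the matrix case.

\begin{proposition}
The indicators $W_{s,t,i,j}=\mathbf 1(\pi(s)=i,\pi(t)=j)$, for $(s,t)\in\mathcal E$ and $i\ne j$, satisfy (\ref{bdd}) with all constants equal to $8d$. Suppose that the coefficients are Hermitian $q\times q$ matrices of norm at most $b$, and put
\[
v=\frac1{n(n-1)}\Big\|\sum_{(s,t)\in\mathcal E}\sum_{i\ne j}a_{s,t,i,j}^2\Big\|.
\]
Then, for all $x>0$,
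\[
P\big(\lambda_{\max}(V-EV)>L(4\sqrt{dvx}+8dbx/3)\big)\le qe^{-x},
\]
and the factor $L$ may be omitted when $q=1$.
\end{proposition}
\begin{proof}
Given $\pi$, exchange two values if necessary so that $s$ is sent to $i$. Then do the same so that $t$ is sent to $j$. The result is uniform among the permutations with these two values, and it differs from $\pi$ in at most four places. At most $4d$ pairs of $\mathcal E$ are affected, and each changes at most two indicators. Now apply Corollary \ref{matrix}.
\end{proof}

For instance, let $V$ count the common edges of two graphs of maximum degree at most $d$, one of which is randomly relabelled. Then $b=1$ and $v=EV\le d^2$, so the bound is uniform in $n$. The bound for this statistic in \cite{Ghosh} takes effect at deviations of order $n^{3/2}$.

\section{An application to regular hypergraphs}
Let $n\ge r\ge2$ and $d\ge1$ be such that simple $r$-uniform $d$-regular hypergraphs on $\{1,\ldots,n\}$ exist, and choose one, $H$, uniformly. For an $r$-set $e$ put $W_e=\mathbf 1(e\in H)$. By symmetry, each $W_e$ has mean $\gamma=d/\binom{n-1}{r-1}$. For $r=2$, switchings were used in \cite{CGJ} to build couplings that are bounded with conditional probability $1-O(d/n)$. The switching below gives a coupling that is always bounded.

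\begin{proposition}
The vector $\W$ satisfies (\ref{bdd}) with all constants equal to $4(r-1)$. If $\gamma\le1/2$ and $\W^*$ has independent Bernoulli$(\gamma)$ coordinates, then for every convex $f$,
\[
Ef(\W-E\W)\le Ef\big(4(r-1)L(\W^*-E\W^*)\big).
\]
\end{proposition}
\begin{proof}
Let $\nu_e$ be the law of $H$ given $e\in H$. Suppose first that $e=g\cup\{u\}$ and $e'=g\cup\{u'\}$, with $u\ne u'$. We couple $\nu_{e'}$ to $\nu_e$ by changing at most four edges.

Let $X(H)$ consist of the $(r-1)$-sets $h$ that avoid $u$ and $u'$ and satisfy $h\cup\{u\}\in H$, $h\cup\{u'\}\notin H$. Define $X'(H)$ by exchanging the roles of $u$ and $u'$. The two vertices have the same degree, so $|X(H)|=|X'(H)|$.

Draw $H$ from $\nu_{e'}$, and leave it unchanged if $e\in H$. Otherwise $g\in X'(H)$, so $X(H)$ is not empty. Choose $h\in X(H)$ uniformly, and replace the edges $g\cup\{u'\}$ and $h\cup\{u\}$ by $g\cup\{u\}$ and $h\cup\{u'\}$. The new hypergraph is simple and $d$-regular, and $|X|$ is unchanged. A $d$-regular hypergraph $H'$ containing $e$ but not $e'$ arises in this way from exactly $|X'(H')|$ hypergraphs, each with probability $1/|X'(H')|$. Hence the result has law $\nu_e$.

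Now fix $e$ and a vertex $z\in e$. Exactly $d$ edges of $H$ contain $z$, so the law of $H$ is the average of $\nu_{e'}$ over the $r$-sets $e'$ containing $z$. Each such $e'$ can be turned into $e$ by at most $r-1$ exchanges of one vertex. Composing the couplings above proves (\ref{bdd}), and the inequality follows from (\ref{indic}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} R. Arratia and P. Baxendale (2015). Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. {\em Probab. Theory Related Fields} {\bf 162}, 411--429.
\bibitem{BL} W. Bednorz and R. Lata{\l}a (2014). On the boundedness of Bernoulli processes. {\em Ann. of Math.} {\bf 180}, 1167--1203.
\bibitem{BM} W. Bednorz and R. Martynek (2022). The suprema of infinitely divisible processes. {\em Ann. Probab.} {\bf 50}, 397--417.
\bibitem{Bousquet} O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\em C. R. Math. Acad. Sci. Paris} {\bf 334}, 495--500.
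\bibitem{CGJ} N. Cook, L. Goldstein and T. Johnson (2018). Size biased couplings and the spectral gap for random regular graphs. {\em Ann. Probab.} {\bf 46}, 72--125.
\bibitem{Daly} F. Daly (2016). Negative dependence and stochastic orderings. {\em ESAIM Probab. Stat.} {\bf 20}, 45--65.
\bibitem{Finner} H. Finner (1992). A generalization of H\"older's inequality and some probability inequalities. {\em Ann. Probab.} {\bf 20}, 1893--1901.
\bibitem{Ghosh} S. Ghosh (2010). Multivariate concentration of measure type results using exchangeable pairs and size biasing. arXiv:1001.1396.
\bibitem{GG} S. Ghosh and L. Goldstein (2011). Concentration of measures via size-biased couplings. {\em Probab. Theory Related Fields} {\bf 149}, 271--278.
\bibitem{GR} L. Goldstein and Y. Rinott (1996). Multivariate normal approximations by Stein's method and size bias couplings. {\em J. Appl. Probab.} {\bf 33}, 1--17.
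\bibitem{vH} R. van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{HO} D. Haussler and M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. {\em Ann. Statist.} {\bf 25}, 2451--2492.
\bibitem{Hoeff} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} {\bf 58}, 13--30.
\bibitem{KKS} T. Kaufman, R. Kyung and F. Sold\`a (2022). Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. {\em Proceedings of SODA 2022}.
\bibitem{KC} E. M. Khribch and B.-E. Ch\'erief-Abdellatif (2026). Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. arXiv:2609.02398.
\bibitem{Liu} J. Liu (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
\bibitem{LZ} J. Liu and I. Zadik (2026). A Bayesian proof of the Bernoulli theorem. Preprint.
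\bibitem{Tropp} J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.} {\bf 12}, 389--434.
\bibitem{Villani} C. Villani (2009). {\em Optimal Transport: Old and New}. Springer, Berlin.
\bibitem{Zadik} I. Zadik (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.
\bibitem{ZXDH} M. Zou, J. Xu, P. Ding and F. Han (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
\end{thebibliography}
\end{document}
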